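\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bk}{\bm{\kappa}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Uniform Integrability of the Maximal Error of the OLS Estimators, and the Exact Order of its Second Moment}
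\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear model is refitted as observations accumulate, what matters is the largest error that the estimator makes from some sample size on. We compare the second moment of this maximal error with the variance at the initial sample size, for the ordinary least squares estimators and an arbitrary fixed design with $p$ columns. For every $p$ and every law of independent and identically distributed errors with finite variance, we prove that the worst-case ratio equals, up to absolute constants, $\E[W^2L\min\{L,\log(1+p/L)\}]$, where $W$ is the standardized error and $L=\log(\ee+|W|)$. For each $p$, one design attains this order for all laws, and does so at a stopping time. In particular, under finite variance alone, optional stopping can inflate the mean squared error by a factor of order $p$, and by no more. We also find the exact order under a bound on the $R$-th moments, uniformly as $R$ decreases to $2$. Finally, we prove that the squared maximal error is uniformly integrable over all designs with $p$ columns and that, if the leverages tend to zero, the moments of the maximal error converge to those of the maximum modulus of Brownian motion.
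\end{abstract}

\section{Introduction}
\label{sec:intro}

Regression data often arrive sequentially, and the sample size at which an estimate is reported often depends on the data. Consider the model
\begin{equation}
\label{eq.model}
Y_i=\bm{x}_i^T\bb+\eps_i,\qquad i=1,2,\ldots,
\end{equation}
with nonrandom $\bm{x}_i\in\RR^p$ and independent errors of mean $0$ and variance $0<\sigma^2<\infty$. Write $\X_m\doteq(\bm{x}_1,\ldots,\bm{x}_m)^T$ and $\M_m\doteq\X_m^T\X_m$, and let $\bm{b}_m$ be the ordinary least squares (OLS) estimator computed from the first $m$ observations. Throughout, $n$ is a sample size for which $\X_n$ has rank $p$. For $\ba\in\RR^p\smallsetminus\{\bm0\}$ and $m\ge n$, set
\begin{equation}
\label{eq.objects}
\zeta_m\doteq\ba^T(\bm{b}_m-\bb),\qquad v_m\doteq\ba^T\M_m^{-1}\ba,\qquad
\xi_n^*\doteq v_n^{-1/2}\sup_{m\ge n}|\zeta_m|.
\end{equation}
Thus $\Var(\zeta_m)=\sigma^2v_m$. We call $\xi_n^*$ the \emph{maximal error}.

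Let $\mathbf{D}_n$ be the diagonal matrix of the norms $d_{j;n}$ of the columns of $\X_n$. A classical set of conditions for the asymptotic normality of $\bm{b}_n$ is:
(i) $d_{j;n}\to\infty$ for each $j$;
(ii) $x_{n+1,j}/d_{j;n}\to0$ for each $j$;
(iii) $\mathbf{D}_n^{-1}\M_n\mathbf{D}_n^{-1}$ has a nonsingular limit;
(iv) the family $\{\eps_i^2\}$ is uniformly integrable.
Under these conditions, and with bounded $R$-th moments of the errors, $R\ge2$, Afendras and Markatou (2016) proved uniform integrability and moment convergence, for orders $r<R$, of the normalized error at a single sample size. Our subject is the same pair of properties for $\xi_n^*$, and first of all the size of $\E(\xi_n^*)^2$.

In two cases $(\zeta_m)$ is a reverse martingale, so that Doob's inequality gives $\E(\xi_n^*)^2\le4\sigma^2$. These are the mean of an independent and identically distributed (iid) sample, and normal errors with any design (cf.\ Anderson and Taylor 1976). In general the increments of $(\zeta_m)$, which are multiples of the recursive residuals (Brown et al.\ 1975), are only orthogonal. The Rademacher--Menshov inequality (see Kashin and Saakyan 1989; Bednorz 2006) then costs the squared logarithm of the number of sample sizes, and says nothing about an infinite horizon. If a moment of order $R>2$ is bounded, classical chaining (see M\'oricz 1976) gives a bound that is free of the design, but its constant diverges as $R\downarrow2$.

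Under finite variance, the fundamental result is that of Lai et al.\ (1979): $\bm{b}_n\to\bb$ almost surely whenever $\M_n^{-1}\to\mathbf{0}$. It is proved by induction on $p$, and was extended by Chen et al.\ (1981) and by Dzhaparidze and Spreij (1993). These almost sure theorems do not determine how the maximal error depends on $p$ or on the error law. Self-normalized inequalities (e.g., Abbasi-Yadkori et al.\ 2011) are uniform in time and allow adaptive designs. However, they involve a log-determinant of the design, and for adaptive designs with $p>1$ no nontrivial scale-invariant version exists (Chen et al.\ 2026).

Our main result is expressed through the function
\begin{equation}
\label{eq.Phi}
\Phi_p(L)\doteq L\min\{L,\log(1+p/L)\},\quad 1\le L<\infty,\qquad\Phi_p(\infty)\doteq p.
\end{equation}
Its order is $L^2$ for $L\le\log p$, it is $L\log(1+p/L)$ for $\log p\le L\le p$, and it is $p$ for $L\ge p$. For iid errors with law $F$, and $W\doteq\eps_1/\sigma$, we prove that
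\begin{equation}
\label{eq.main}
\sup\frac{\E\sup_{m\ge n}\zeta_m^2}{\Var(\zeta_n)}\ \asymp\ \Psi_p(F)\doteq\E\big[W^2\,\Phi_p\big(\log(\ee+|W|)\big)\big].
\end{equation}
The outer supremum is over all designs with $p$ columns, all $\ba$ and all $n$, and the constants implied by $\asymp$ depend on neither $p$ nor $F$. To our knowledge, even the growth in $p$ of the worst case over $F$, which turns out to be linear, had not been determined.

Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:order} constructs a least favourable design, and proves \eqref{eq.main} and its analogue for errors that need not be identically distributed. Uniform integrability and convergence of moments are treated in Section~\ref{sec:UI}, and Section~\ref{sec:disc} discusses the results. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

\section{Maximal inequalities for the OLS estimators}
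\label{sec:upper}

The comparison with Doob's inequality suggests the following question: \emph{By what factor can the largest future error of the OLS estimator exceed its present error, in mean square?}

In this section the errors are independent and centered, and their variances may differ. We use freely that $\Phi_p(L)$ is nondecreasing in $p$ and $L$ and that, for $a\ge1$,
\begin{equation}
\label{eq.Phiprop}
\begin{gathered}
(\log2)\min\{p,L\}\le\Phi_p(L)\le\min\{p,L^2\},\\
\Phi_p(aL)\le a^2\Phi_p(L),\qquad\Phi_{ap}(L)\le a\Phi_p(L).
\end{gathered}
\end{equation}
Let $\cD_j$ be the set of dyadic intervals $[k2^{-j},(k+1)2^{-j})\subset[0,1)$ of generation $j$. We write $|I|$ for the length of $I$, $\hat I$ for its parent, and $\pi_jt\doteq2^{-j}\lfloor2^jt\rfloor$.

\subsection{The weights of the observations}

We have $\zeta_m=\sum_i\kappa_{m,i}\eps_i$, where $\kappa_{m,i}\doteq\ba^T\M_m^{-1}\bm{x}_i$ for $i\le m$ and $\kappa_{m,i}\doteq0$ for $i>m$. The vectors $\bk_m=(\kappa_{m,i})_i$ satisfy
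\begin{equation}
\label{eq.cov}
\langle\bk_k,\bk_m\rangle=\ba^T\M_k^{-1}\M_k\M_m^{-1}\ba=v_m,\qquad n\le k\le m.
\end{equation}
Hence the differences $\bk_m-\bk_{m-1}$ are orthogonal, with squared norms $v_{m-1}-v_m$. The next definition combines this orthogonality with the fact that the past affects later estimates through only $p$ numbers.

\begin{definition}
\label{def.system}
A \emph{$d$-system} is a finite family of absolutely continuous functions $f_i$ on $[0,1]$, with $f_i'\in L^2$, and of times $\tau_i\in[0,1)$, such that:
\begin{enumerate}
\item[(S1)] $\sum_i\langle f_i',u\rangle^2\le\|u\|_2^2$ for all $u\in L^2[0,1]$;
\item[(S2)] $f_i=0$ on $[0,\tau_i]$;
\item[(S3)] for each $t\in(0,1)$, the restrictions to $[t,1]$ of the $f_i'$ with $\tau_i<t$ span a space of dimension at most $d$.
\end{enumerate}
\end{definition}

Fix $N>n$ with $\Delta\doteq v_n-v_N>0$, and put $t_m\doteq(v_n-v_m)/\Delta$ for $n\le m\le N$. For $i\le N$, let $f_i$ interpolate linearly the values $f_i(t_m)\doteq(\kappa_{m,i}-\kappa_{n,i})/\sqrt\Delta$. This is consistent, because $t_m=t_{m-1}$ implies $\bk_m=\bk_{m-1}$. Put $\tau_i\doteq t_{\max\{i-1,n\}}$, and discard the indices with $\tau_i=1$, for which $f_i=0$. Then
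\begin{equation}
\label{eq.D}
D_{n,N}\doteq\sup_{n\le m\le N}|\zeta_m-\zeta_n|=\sqrt\Delta\,\max_{0\le t\le1}\Big|\sum_i\eps_if_i(t)\Big|.
\end{equation}

This family is a $(p+1)$-system. Property (S2) is clear. By orthogonality, the left side of (S1) is the sum of $(\int_{t_{m-1}}^{t_m}u)^2/(t_m-t_{m-1})$ over the nondegenerate intervals, and this is at most $\|u\|_2^2$. For (S3), let $t_{m-1}<t\le t_m$. Then $\tau_i<t$ forces $i\le m$. For $i<m$ and $s>t$ we have $f_i'(s)=\bm{x}_i^T\bm{w}(s)$, with a function $\bm{w}$ that does not depend on $i$. The index $i=m$ adds at most one dimension.

\begin{lemma}
\label{lem.weights}
For every $d$-system and every integer $L\ge1$,
\[
\sum_i\ \max_{t\in2^{-L}\ZZ\cap[0,1]}f_i(t)^2\le C\,\Phi_d(L).
\]
\end{lemma}

\begin{proof}
Extend $f_i$ to be constant on $[1,\infty)$. For $t>0$ define $\cH_t\colon L^2[0,\infty)\to\ell^2$ by $(\cH_tu)_i\doteq\one\{\tau_i<t\}\int_t^\infty f_i'u$. This operator has norm at most $1$ and rank at most $d$, and it vanishes for $t\ge1$. Its squared Hilbert--Schmidt norm, $\sum_{\tau_i<t}\int_t^\infty(f_i')^2$, is therefore at most $d$. Integration over $t\in(0,1)$ gives
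\begin{equation}
\label{eq.delay}
\sum_i\int_{\tau_i}^\infty(s-\tau_i)f_i'(s)^2\ud s\le d.
\end{equation}
For $I=[a,a+|I|)\in\cD_j$ put $z(I)\doteq a+2|I|$ and $I^+\doteq[a+|I|,z(I))$. If $j\ge1$, put $\Lambda(I)\doteq[z(I),z(\hat I))$; its length is $|I|$ or $2|I|$. Let $I_{i,j}\in\cD_j$ contain $\tau_i$. The intervals $\Lambda(I_{i,j})$, $1\le j\le L$, partition $[z(I_{i,L}),2)$, and $s-\tau_i\ge2^{-j}$ on $\Lambda(I_{i,j})$.

\emph{Step 1.} Let $G_i\doteq\max_{1\le j\le L}|f_i(z(I_{i,j}))|$. We claim that
\begin{equation}
\label{eq.G}
\Big(\sum_iG_i^2\Big)^{1/2}\le14\min\{L,d\}^{1/2}.
\end{equation}
If $\tau_i\in I$, then $f_i(z(I))=\langle f_i',\one_{I\cup I^+}\rangle$. Summing (S1) over the intervals of generations $1,\ldots,L$ gives $\sum_iG_i^2\le2L$.

For the bound in terms of $d$, choose $j(i)\in\{1,\ldots,L\}$ and a unit vector $(g_i)$ such that the left side of \eqref{eq.G} equals $\sum_ig_if_i(z(I_{i,j(i)}))$. Carry out the following for $j=1,\ldots,L$ in turn. For $I\in\cD_j$, let $P_I$ be the set of indices $i$, not yet removed, with $\tau_i\in I$ and $j(i)\le j$. If $\sum_{i\in P_I}g_i^2>|I|/d$, or if $j=L$, call $I$ \emph{selected} and remove the indices in $P_I$.

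Every index $i$ is removed exactly once, at some stage $k(i)\ge j(i)$. So the selected intervals have total length at most $d+1$. Moreover,
\begin{equation}
\label{eq.split}
f_i(z(I_{i,j(i)}))=f_i(z(I_{i,k(i)}))+\sum_{j(i)<j\le k(i)}\langle f_i',\one_{\Lambda(I_{i,j})}\rangle.
\end{equation}
Multiply by $g_i$ and sum over $i$. By (S1) and the Cauchy--Schwarz inequality, the first terms contribute at most
\[
\sum_{I\ \mathrm{selected}}\Big(\sum_{i\in P_I}g_i^2\Big)^{1/2}(2|I|)^{1/2}\le\sqrt{2(d+1)}\le2\sqrt d.
\]

For $I\in\cD_j$, $2\le j\le L$, let $\bm{g}^I$ have coordinates $g_i\one\{\tau_i\in I,\ j(i)<j\le k(i)\}$. If $\bm{g}^I\ne\bm0$, then it is supported in $P_{\hat I}$ and $\hat I$ was not selected. Hence $\|\bm{g}^I\|^2\le2|I|/d$. Set $\phi_I\doteq|I|^{-1/2}\one_{\Lambda(I)}$ and $\psi_I\doteq(d/|I|)^{1/2}\bm{g}^I$. For every $t\in I^+$ we have $\sum_ig_i^I\langle f_i',\one_{\Lambda(I)}\rangle=\langle\cH_t\one_{\Lambda(I)},\bm{g}^I\rangle$. Averaging over $t\in I^+$, we see that the remaining terms of \eqref{eq.split} contribute
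\begin{equation}
\label{eq.trace}
d^{-1/2}\int_0^1\sum_{I\colon t\in I^+}\langle\cH_t\phi_I,\psi_I\rangle\ud t.
\end{equation}

For fixed $t$, the sum contains at most one interval of each generation. All the $\bm{g}^I$ are restrictions of one vector, so $0\le\langle\bm{g}^I,\bm{g}^{I'}\rangle\le\min\{\|\bm{g}^I\|^2,\|\bm{g}^{I'}\|^2\}$; the same holds for the indicators $\one_{\Lambda(I)}$. Thus, for generations $j$ and $j'$, both $\langle\phi_I,\phi_{I'}\rangle$ and $\langle\psi_I,\psi_{I'}\rangle$ lie in $[0,2^{1-|j-j'|/2}]$. The two Gram matrices have row sums, and hence norms, at most $12$. Consequently $\sum_I|\langle\phi_I,u\rangle\langle w,\psi_I\rangle|\le12$ for all unit vectors $u,w$. The singular value decomposition of $\cH_t$ has at most $d$ terms, with singular values at most $1$. So the integrand in \eqref{eq.trace} is at most $12d$, and \eqref{eq.G} follows.

\emph{Step 2.} For $0\le l<L$ put
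\[
a_{i,l}^2\doteq\sum_{j=1}^{L-l}\ \sum_{J\in\cD_{j+l},\ J\subset\Lambda(I_{i,j})}\langle f_i',\one_J\rangle^2,\qquad A_l\doteq\sum_ia_{i,l}^2,
\]
with $a_{i,l}\ge0$. Let $t\in2^{-L}\ZZ\cap(\tau_i,1]$. If $t<z(I_{i,L})$, then $t$ is the right endpoint of $I_{i,L}$. Otherwise $t\in\Lambda(I_{i,j})$ for some $1\le j\le L$. In that case $[z(I_{i,j}),t)$ has length less than $2^{1-j}$, and is a disjoint union of dyadic intervals of distinct generations between $j$ and $L$. In both cases,
\begin{equation}
\label{eq.pointwise}
|f_i(t)|\le|\langle f_i',\one_{I_{i,L}}\rangle|+G_i+\sum_{l<L}a_{i,l}.
\end{equation}

For fixed $i$, a given $J$ occurs for at most one pair $(j,l)$. So (S1) gives $\sum_lA_l\le L$. Further, each term of $a_{i,l}^2$ satisfies
\[
\langle f_i',\one_J\rangle^2\le2^{-j-l}\int_J(f_i')^2\le2^{-l}\int_J(s-\tau_i)f_i'(s)^2\ud s,
\]
so \eqref{eq.delay} gives $A_l\le2^{-l}d$. Therefore, for every integer $k\ge0$,
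\[
\sum_{l<L}A_l^{1/2}\le\min\Big\{L,\ \sqrt{kL}+4\sqrt{2^{-k}d}\Big\}.
\]
Take $k=0$ if $d\le L$, and $k=\lceil\log_2(d/L)\rceil$ otherwise. The right side is then at most $C\Phi_d(L)^{1/2}$. The squares of the first terms in \eqref{eq.pointwise} sum to at most $1$, by (S1). The lemma now follows from Minkowski's inequality, \eqref{eq.G} and \eqref{eq.Phiprop}.
\end{proof}

\begin{remark}
Without (S3), Lemma~\ref{lem.weights} holds with the bound $CL^2$, which is the Rademacher--Menshov inequality. The $\cH_t$ are the Hankel operators of a time-varying linear system (Dewilde and van der Veen 1998). Bounding an operator by the sum of its Hankel singular values is a classical idea in control theory (Glover 1984). A bound of this kind was used by Chen (2026) to obtain sharp dimensional constants in Hardy's inequality with matrix weights. Those results concern the operator itself, whereas Lemma~\ref{lem.weights} concerns its maximal truncations at a given resolution.
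\end{remark}

\subsection{From the weights to the errors}

The next lemma is a version of the bracketing argument of Ossiander (1987). For an integer $J\ge1$, let $T_J\doteq2^{-J}\ZZ\cap[0,1)$. We use the following elementary fact: if $U_i$ are independent and centered, $|U_i|\le\lambda$ and $\sum_i\E U_i^2\le s$, then
\begin{equation}
\label{eq.fourth}
\E\Big(\sum_iU_i\Big)^4\le3s^2+\lambda^2s.
\end{equation}

\begin{lemma}
\label{lem.bracket}
Let $Z_i$ be finitely many independent symmetric random functions on $T_J$ with $Z_i(0)=0$, and let $\omega_{i,I}\doteq\max_{s,t\in I\cap T_J}|Z_i(s)-Z_i(t)|$. If $\sum_i\E\omega_{i,I}^2\le K|I|$ for all $I\in\cD_j$, $0\le j\le J$, then $\E\max_t(\sum_iZ_i(t))^2\le CK$.
\end{lemma}

\begin{proof}
We may take $K=1$. Call $I$ \emph{good} for $i$ if $\omega_{i,I'}^2\le|I'|$ for all dyadic $I'\supseteq I$. Call it \emph{terminal} for $i$ if it is not good but its parent, if any, is good. With $I_j(t)\in\cD_j$ containing $t$,
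\begin{align*}
Z_i(t)={}&\sum_{j=1}^J\big(Z_i(\pi_jt)-Z_i(\pi_{j-1}t)\big)\one\{I_{j-1}(t)\text{ good for }i\}\\
&+\sum_{j=0}^J\big(Z_i(t)-Z_i(\pi_jt)\big)\one\{I_j(t)\text{ terminal for }i\}.
\end{align*}
Sum over $i$. The $j$-th term of the first line depends only on $I=I_j(t)$; call it $A_I$. The $j$-th term of the second line is at most $B_I\doteq\sum_i\omega_{i,I}\one\{I\text{ terminal for }i\}$ in absolute value. On a terminal interval $\omega_{i,I}>|I|^{1/2}$, so $\E B_I\le|I|^{1/2}$. Also $\Var(B_I)\le|I|$, and in particular $\E B_{[0,1)}^2\le2$.

For $j\ge1$, both $A_I$ and $B_I-\E B_I$ are sums of independent centered terms (for $A_I$, by symmetry). The terms are bounded by $(2|I|)^{1/2}$ and have total variance at most $2|I|$. By \eqref{eq.fourth}, both fourth moments are at most $16|I|^2$. Hence $\max_{I\in\cD_j}(|A_I|+B_I)$ has $L^4$ norm at most $C2^{-j/4}$, and we sum over $j$.
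\end{proof}

We can now prove the maximal inequalities. The value $N=\infty$ is allowed, with $v_\infty\doteq\lim_mv_m$, and $1/0$ is read as $\infty$. Part (c) is the classical chaining bound, recorded for later use.

\begin{theorem}
\label{theo.upper}
For every design with $p$ columns, every $\ba$ and all $n<N\le\infty$, the following hold.
\begin{enumerate}
\item[\rm(a)] If the errors are iid with law $F$ and variance $\sigma^2$, then
$\E D_{n,N}^2\le C\sigma^2\Psi_p(F)(v_n-v_N)$.
\item[\rm(b)] If $\sup_i\E|\eps_i|^R\le\epsilon^R$ with $2\le R\le3$, then
$\E D_{n,N}^2\le C\epsilon^2\Phi_p\big(\tfrac1{R-2}\big)(v_n-v_N)$.
\item[\rm(c)] If $\sup_i\E|\eps_i|^R\le\epsilon^R$ with $R>2$, then
$\E D_{n,N}^R\le C_R\epsilon^R(v_n-v_N)^{R/2}$, where $C_R$ depends only on $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $v_N=v_n$, then $D_{n,N}=0$. By monotone convergence and \eqref{eq.D}, it is enough to take $N<\infty$ and to bound $\max_{t\in T_J}|\sum_i\eps_if_i(t)|$ uniformly in $J$. Normalize so that $\sigma=1$ in (a) and $\epsilon=1$ in (b), (c); then $\E\eps_i^2\le1$. By the symmetrization inequality, we may multiply the errors by independent random signs, at the cost of a factor $2$ in norm. So assume that the errors are symmetric. By (S1),
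\begin{equation}
\label{eq.incr}
\sum_i\big(f_i(\pi_jt)-f_i(\pi_{j-1}t)\big)^2\le2^{-j},
\end{equation}
and the vector of these increments takes at most $2^j$ values as $t$ varies.

For (c), the Marcinkiewicz--Zygmund and Minkowski inequalities and \eqref{eq.incr} show that $\max_t|\sum_i\eps_i(f_i(\pi_jt)-f_i(\pi_{j-1}t))|$ has $L^R$ norm at most $C_R2^{j/R-j/2}$. This is summable in $j$.

For (a) and (b), we discretize each summand at a resolution that depends on its own error. Let $\ell(u)$ be the least integer $\ell\ge1$ with $|u|\le2^{\ell/4}$, and put $Z_i(t)\doteq\eps_if_i(\pi_{\ell(\eps_i)}t)$. For $t\in T_J$,
\[
\sum_i\big(\eps_if_i(t)-Z_i(t)\big)=\sum_{j=1}^J\sum_i\eps_i\one\{\ell(\eps_i)<j\}\big(f_i(\pi_jt)-f_i(\pi_{j-1}t)\big).
\]
By \eqref{eq.incr}, inequality \eqref{eq.fourth} applies to the inner sum with $s=2^{-j}$ and $\lambda=2^{-j/4}$. The maximum over $t$ of its absolute value thus has fourth moment at most $4\cdot2^{-j/2}$. So the maximum of the whole difference has $L^4$ norm at most $C$.

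It remains to apply Lemma~\ref{lem.bracket} to the $Z_i$. Let $I=[a,a+|I|)\in\cD_j$, and let $w_{i,I}(L)$ be the oscillation of $f_i\circ\pi_L$ on $I$. It is nondecreasing in $L$, and vanishes for $L\le j$. Consider the indices with $\tau_i<a+|I|$; the other $f_i$ vanish on $I$. The functions $|I|^{-1/2}\{f_i(a+|I|t)-f_i(a)\}$, with the times $(\tau_i-a)_+/|I|$, again form a $(p+1)$-system. Lemma~\ref{lem.weights} gives
\begin{equation}
\label{eq.local}
\sum_iw_{i,I}(L)^2\le C|I|\Phi_p(L),\qquad L\ge1.
\end{equation}
Also, $\omega_{i,I}\le|\eps_i|w_{i,I}(\ell(\eps_i))$. In case (a), since $\ell(u)\le C\log(\ee+|u|)$,
\[
\sum_i\E\omega_{i,I}^2\le\E\Big[\eps_1^2\sum_iw_{i,I}(\ell(\eps_1))^2\Big]\le C|I|\Psi_p(F).
\]
In case (b) with $R=2$, let $L\to\infty$ in \eqref{eq.local} to get $\sum_i\E\omega_{i,I}^2\le Cp|I|$. If $2<R\le3$, put $L_k\doteq2^k\lceil1/(R-2)\rceil$. Then $\E[\eps_i^2\one\{\ell(\eps_i)>L_k\}]\le2^{-(R-2)L_k/4}\le2^{-2^k/4}$, and so
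\[
\sum_i\E\omega_{i,I}^2\le C|I|\Big(\Phi_p(L_0)+\sum_{k\ge0}2^{-2^k/4}\Phi_p(L_{k+1})\Big)\le C|I|\Phi_p\Big(\frac1{R-2}\Big)
\]
by \eqref{eq.Phiprop}. Lemma~\ref{lem.bracket} and the inequality $\Phi_p\ge\log2$ finish the proof.
\end{proof}

\begin{remark}
Part (b) with $R=2$, applied to each coordinate in model \eqref{eq.model}, gives
\[
\E\sup_{m\ge n}\|\bm{b}_m-\bb\|^2\le Cp\,\sigma^2\operatorname{tr}(\M_n^{-1}).
\]
For independent errors, this is a finite-sample form of the strong consistency theorem of Lai et al.\ (1979).
\end{remark}

\section{On the exact order of the second moment}
\label{sec:order}

We now show that parts (a) and (b) of Theorem~\ref{theo.upper} are sharp in all their parameters.

\subsection{A least favourable design}

We need a design in which many observations receive a large weight at some later time. Its building block is a periodic version of the Hilbert matrix, which underlies the classical examples for the Rademacher--Menshov inequality (see Kashin and Saakyan 1989). For $K=2^k$, $k\ge1$, let $\mathbf{C}_K$ be the $K\times K$ matrix with entries
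\[
c_{\nu l}\doteq\frac1K\cot\frac{\pi(l-\nu+1/2)}K
=\frac1K\sum_{u=1}^{K-1}\big(-\mathrm{i}\,\ee^{\pi\mathrm{i}u/K}\big)\ee^{2\pi\mathrm{i}u(l-\nu)/K}.
\]
This circulant matrix annihilates the constant vectors, and its other eigenvalues have modulus one. Hence
\begin{equation}
\label{eq.C}
\mathbf{C}_K^T\mathbf{C}_K=\mathbf{I}_K-K^{-1}\one\one^T.
\end{equation}
Each row sums to zero, and consists of a cyclic arc of $K/2$ positive entries and a cyclic arc of $K/2$ negative entries. At least one of the two arcs is an ordinary interval of indices. Over that interval,
\begin{equation}
\label{eq.arc}
\Big|\sum_lc_{\nu l}\Big|\ge\frac1K\int_{1/2}^{K/2}\cot\frac{\pi x}K\ud x=-\frac1\pi\log\sin\frac\pi{2K}\ge\frac k{10},
\end{equation}
because $\sin(\pi/(2K))\le K^{-1/2}$.

\begin{proposition}
\label{prop.design}
For each $p\ge4$ there are a design with $p$ columns, a vector $\ba$ and integers $n<N$ such that $v_n=1$ and the numbers $\rho_i\doteq\max_{n\le m\le N}|\kappa_{m,i}|$ satisfy
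\begin{equation}
\label{eq.profile}
\sum_i\rho_i^2\,\one\{\rho_i^2\ge2^{-L}/900\}\ge c\,\Phi_p(L)\qquad\text{for all real }L\ge1.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: an isometry.} Let $q\doteq\lfloor p/4\rfloor$. For $1\le h\le q$ put
\[
\lambda_h\doteq\big\lfloor1+\tfrac12\log_2(q/h)\big\rfloor,\quad k_h\doteq\min\{2^{h-1},\lambda_h\},\quad K_h\doteq2^{k_h},\quad s_h\doteq k_1+\cdots+k_h.
\]
Then $\sum_hK_h\le\sum_h2\sqrt{q/h}\le4q\le p$. Let $Q\doteq2^{s_q}$, and call $\{1,\ldots,Q\}$ the block of level $0$. Cut each block $B$ of level $h-1$ into $K_h$ consecutive blocks $B_l$ of equal size, which have level $h$. The blocks of level $q$ are singletons.

For $\bm{z}\in\RR^Q$, let $\bar z_B$ be its average over $B$. Define a vector $U\bm{z}$ with the coordinates
\[
(U\bm{z})_0\doteq Q^{-1/2}\sum_{u=1}^Qz_u,\qquad(U\bm{z})_{B,\nu}\doteq\sum_{l=1}^{K_h}c_{\nu l}|B_l|^{1/2}\bar z_{B_l}.
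\]
Here $1\le h\le q$, the block $B$ has level $h-1$, $1\le\nu\le K_h$, and $(c_{\nu l})=\mathbf{C}_{K_h}$. By \eqref{eq.C}, $\sum_\nu(U\bm{z})_{B,\nu}^2=\sum_l|B_l|\bar z_{B_l}^2-|B|\bar z_B^2$. These sums telescope, so $U$ is an isometry.

The coordinates will be the observations, arranged in consecutive batches $0,\ldots,Q$. Batch $0$ contains the coordinate $0$, and batch $m\ge1$ contains the $(B,\nu)$ with $\min B=m$. To every batch we add $p$ idle coordinates, on which $U\bm{z}$ is zero. Let $E_m$ be the coordinate subspace of batch $m$, and let $n_m$ be the total size of batches $0,\ldots,m$.

\emph{Step 2: the column spaces.} For $0\le m\le Q$, let $\cF_m\subset\RR^Q$ be spanned by the indicators of the maximal blocks contained in $\{m+1,\ldots,Q\}$. For $m\ge1$ the parent of such a block contains $m$, so $\dim\cF_m\le\sum_hK_h\le p$. Also $\dim\cF_0=1$ and $U\cF_0\subset E_0$. We claim that
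\begin{equation}
\label{eq.nest}
U\cF_m\subset U\cF_{m-1}+E_m,\qquad1\le m\le Q.
\end{equation}
Let $A$ be the largest block with $\min A=m$; then $\one_A\in\cF_{m-1}$. A maximal block $B'$ of $\{m+1,\ldots,Q\}$ is either maximal in $\{m,\ldots,Q\}$, or contained in $A$. In the first case $\one_{B'}\in\cF_{m-1}$. In the second case, $U(\one_{B'}-|B'||A|^{-1}\one_A)$ is supported on the coordinates $(B,\nu)$ with $B'\subsetneq B\subseteq A$. All these blocks have $\min B=m$, which proves \eqref{eq.nest}.

Complete $U\cF_m$ to a $p$-dimensional space $V_m$ by adding unit vectors of idle coordinates of batch $m$. Then $V_0\subset E_0$ and $V_m\subset V_{m-1}\oplus E_m$. The orthogonal projection on $V_m$ of the unit vector $\bm{y}_0\doteq Q^{-1/2}U\one$ is
\[
\bm{y}_m\doteq Q^{-1/2}U\one_{\{m+1,\ldots,Q\}}.
\]
Let $i=(B,\nu)$, with $B$ of level $h-1$. By \eqref{eq.arc}, there are $m<m'$ such that $|y_{m,i}-y_{m',i}|\ge2^{-s_h/2}k_h/10$. Hence
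\begin{equation}
\label{eq.ylarge}
\max_m|y_{m,i}|\ge2^{-s_h/2}k_h/20.
\end{equation}

\emph{Step 3: the design.} Let $\mathbf{Z}_m$ be an $n_m\times p$ matrix whose columns are a basis of $V_m$. Since $V_m\subset V_{m-1}\oplus E_m$, there are a $p\times p$ matrix $\mathbf{A}_m$ and a matrix $\mathbf{B}_m$ such that the recursion
\[
\mathbf{Z}_0^\delta\doteq\mathbf{Z}_0,\qquad
\mathbf{Z}_m^\delta\doteq\begin{pmatrix}\mathbf{Z}_{m-1}^\delta(\mathbf{A}_m+\delta\mathbf{I}_p)\\ \mathbf{B}_m\end{pmatrix}
\]
produces $\mathbf{Z}_m$ when $\delta=0$. For small $\delta>0$, all the matrices $\bm{\Pi}_m\doteq(\mathbf{A}_1+\delta\mathbf{I}_p)\cdots(\mathbf{A}_m+\delta\mathbf{I}_p)$ are invertible. Put $\X_{n_0}\doteq\mathbf{Z}_0$ and $\X_{n_m}\doteq\mathbf{Z}_m^\delta\bm{\Pi}_m^{-1}$. The first $n_{m-1}$ rows of $\X_{n_m}$ form $\X_{n_{m-1}}$, so these matrices belong to a single design. We continue it arbitrarily after row $n_Q$.

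Take $n=n_0$, $N=n_Q$ and $\ba=\X_{n_0}^T\bm{y}_0$. Since $\bm{y}_0$ is supported in batch $0$, we have $\ba=\X_{n_m}^T\bm{y}_0$ for every $m$. So $\bk_{n_m}$ is the projection of $\bm{y}_0$ on the column space of $\mathbf{Z}_m^\delta$. In particular $\bk_n=\bm{y}_0$ and $v_n=1$. As $\delta\to0$, the matrix $\mathbf{Z}_m^\delta$ tends to $\mathbf{Z}_m$, which has full rank; hence $\bk_{n_m}\to\bm{y}_m$. By \eqref{eq.ylarge}, we can fix $\delta$ so that $\rho_i\ge2^{-s_h/2}k_h/30$ for every $h$ and each of the $2^{s_h}$ coordinates $i=(B,\nu)$ with $B$ of level $h-1$. The left side of \eqref{eq.profile} is then at least $\frac1{900}\sum_{h\colon s_h\le L}k_h^2$.

\emph{Step 4: counting.} Let $h^*$ be the largest $h$ with $s_h\le L$; it exists because $s_1=1$. If $h^*=q$, then $\sum_{h\le h^*}k_h^2\ge q\ge\Phi_q(L)$. Otherwise, $k_{h+1}\le2k_h$ gives $L<s_{h^*+1}\le3s_{h^*}$. The indices with $2^{h-1}<L/12$ contribute less than $L/6$ to $s_{h^*}$, so the other indices $h\le h^*$ contribute at least $L/6$. For $h\le h^*$ we have $h\le L$, and thus
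\[
\lambda_h\ge\max\{1,\tfrac12\log_2(q/h)\}\ge\tfrac13\log_2(2q/h)\ge\tfrac13\log(1+q/L).
\]
Each of those other indices therefore has $k_h\ge\frac1{12}\min\{L,\log(1+q/L)\}$, so that $\sum_{h\le h^*}k_h^2\ge\Phi_q(L)/72$. Finally, $p\le8q$ gives $\Phi_q\ge\Phi_p/8$.
\end{proof}

\subsection{Identically distributed case}

\begin{definition}
Let the errors be iid with a centered law $F$ of variance $0<\sigma^2<\infty$. Define
\[
\mathcal{K}_p(F)\doteq\sup\frac{\E\sup_{m\ge n}\zeta_m^2}{\Var(\zeta_n)},\qquad
\mathcal{S}_p(F)\doteq\sup\frac{\E\zeta_T^2}{\Var(\zeta_n)}.
\]
The outer suprema run over all designs with $p$ columns, all $\ba\ne\bm0$ and all $n$. The second one also runs over all bounded stopping times $T\ge n$ of the sequence $(Y_i)$, for a given $\bb$.
\end{definition}

\begin{theorem}
\label{theo.iid}
For every $p\ge1$ and every such law $F$,
\[
c\,\Psi_p(F)\le\mathcal{S}_p(F)\le\mathcal{K}_p(F)\le C\,\Psi_p(F).
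\]
The design, the vector $\ba$ and the sample size $n$ that give the lower bound can be chosen independently of $F$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{theo.upper}(a), since $\sup_{m\ge n}|\zeta_m|\le|\zeta_n|+D_{n,\infty}$. For the lower bound let $\sigma=1$. If $p\le3$, then $\Psi_p(F)\le3$ and $T=n$ suffices.

For $p\ge4$, take the design of Proposition~\ref{prop.design}. Let $S$ be the supremum of $\E\zeta_T^2$ over the stopping times with $n\le T\le N$; thus $1\le S<\infty$. Consider only the indices $i\le N$ with $\rho_i>0$. For each of them choose $m(i)\in[n,N]$ with $|\kappa_{m(i),i}|=\rho_i$; necessarily $m(i)\ge i$. Define the events
\[
G_i\doteq\{\rho_i^2\eps_i^2>64S\},\qquad A_i\doteq\bigcap_{j<i}G_j^c.
\]
Let $T\doteq m(i)$ on $A_i\cap G_i$, and let $T\doteq N$ if no $G_i$ occurs. Since $m(i)\ge i$, this is a stopping time.

Write $\zeta_{m(i)}=\kappa_{m(i),i}\eps_i+\zeta'$. The pair $(\zeta',\one_{A_i})$ is independent of $\eps_i$. Also $\E(\zeta')^2\le v_n=1$, so $\PP(|\zeta'|>2)\le1/4$. On $G_i\cap\{|\zeta'|\le2\}$ we have $\zeta_{m(i)}^2\ge\rho_i^2\eps_i^2/4$. Therefore, whenever $\PP(A_i)\ge1/2$,
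\begin{equation}
\label{eq.jump}
\E\big[\zeta_T^2\one_{A_i\cap G_i}\big]\ge\tfrac1{16}\E\big[\rho_i^2\eps_i^2\one_{G_i}\big]\ge4S\,\PP(G_i).
\end{equation}
Since $\E\zeta_T^2\le S$, the sum of $\PP(G_i)$ over these indices is at most $1/4$. By induction on $i$, it follows that $\PP(A_i)\ge3/4$ for every $i$. We may thus sum \eqref{eq.jump} over all $i$, and obtain
\[
16S\ge\E\Big[\eps_1^2\sum_i\rho_i^2\,\one\{\rho_i^2\eps_1^2>64S\}\Big].
\]

Put $u\doteq900\cdot64S$ and $L\doteq\log(\ee+|\eps_1|)$. If $|\eps_1|>u$, then $2^L\le|\eps_1|$, so that $\rho_i^2\ge2^{-L}/900$ implies $\rho_i^2\eps_1^2>64S$. Hence \eqref{eq.profile} gives $\E[\eps_1^2\Phi_p(L)\one\{|\eps_1|>u\}]\le CS$. The rest of $\Psi_p(F)$ is at most $\log^2(\ee+u)\le CS$, because $S\ge1$. Thus $\Psi_p(F)\le CS\le C\mathcal{S}_p(F)$.
\end{proof}

\begin{example}
Let $a>0$, and let $F$ have a symmetric density of order $|u|^{-3}(\log|u|)^{-1-a}$ as $|u|\to\infty$. With constants depending on $F$, we have $\Psi_p(F)\asymp\int_1^\infty\Phi_p(s)s^{-1-a}\ud s$. Splitting the integral at $\log p$ and at $p$ shows that, as $p\to\infty$,
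\[
\mathcal{K}_p(F)\asymp
\begin{cases}
p^{1-a},&0<a<1,\\
(\log p)^2,&a=1,\\
(\log p)^{2-a},&1<a<2,\\
\log\log p,&a=2,\\
1,&a>2.
\end{cases}
\]
All these laws have finite variance and no finite moment of higher order.
\end{example}

\subsection{General case}

We next allow the errors to have different laws, subject to a common moment bound, as in Afendras and Markatou (2016).

\begin{theorem}
\label{theo.general}
Let $p\ge1$ and $2\le R\le3$. Let $\mathcal{K}_{p,R}$ be the supremum of $\E(\xi_n^*)^2$ over all designs with $p$ columns, all $\ba$ and $n$, and all independent centered errors with $\sup_i\E|\eps_i|^R\le1$. Then
\[
c\,\Phi_p\Big(\frac1{R-2}\Big)\le\mathcal{K}_{p,R}\le C\,\Phi_p\Big(\frac1{R-2}\Big).
\]
In particular, $cp\le\mathcal{K}_{p,2}\le Cp$. The lower bounds are attained at stopping times, with symmetric iid errors.
\end{theorem}

\begin{proof}
Theorem~\ref{theo.upper}(b) gives the upper bound. For the lower bound put $L=1/(R-2)$ if $R>2$, and $L=p$ if $R=2$. Let $W$ take each of the values $\pm\ee^L$ with probability $\ee^{-2L}/2$, and be $0$ otherwise. Then $\E W^2=1$ and $\E|W|^R\le\ee$. So iid errors distributed as $W/\sqrt\ee$ are admissible. Their law $F$ has variance $1/\ee$ and satisfies $\Psi_p(F)\ge\Phi_p(L)$. Now apply Theorem~\ref{theo.iid}, noting that $\Phi_p(p)=p\log2$.
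\end{proof}

\begin{remark}
The design of Proposition~\ref{prop.design} is unrestricted after row $N$, and can be continued so that $m^{-1}\M_m\to\mathbf{I}_p$. Hence Theorems~\ref{theo.iid} and \ref{theo.general} remain true if only designs satisfying (i)--(iii) are admitted. In this design $N$ is exponential in $p$. Some such growth is necessary for an inflation of order $p$, because the Rademacher--Menshov inequality bounds the inflation up to time $N$ by $C\log^2(N+1)$.
\end{remark}

\section{Uniform integrability and convergence of moments}
\label{sec:UI}

We return to model \eqref{eq.model}. Uniform integrability of the maximal error requires no assumption on the design.

\begin{theorem}
\label{theo.UI}
Fix the sequence of errors, and let the design, $\ba$ and $n$ vary.
\begin{enumerate}
\item[\rm(a)] If {\rm(iv)} holds and $p$ is fixed, then the family of all $(\xi_n^*)^2$ is uniformly integrable. So is the family of all $D_{n,N}^2/(v_n-v_N)$ with $N\le\infty$ and $v_N<v_n$.
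\item[\rm(b)] If the errors are iid and $p$ also varies, then the family of all $(\xi_n^*)^2$ is uniformly integrable if and only if $\E[\eps_1^2\log^2(\ee+|\eps_1|)]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $u>0$, let $\eps_i'$ be $\eps_i\one\{|\eps_i|\le u\}$ minus its mean, and let $\eps_i''\doteq\eps_i-\eps_i'$. Let $V$ be one of the variables $\xi_n^*$ or $D_{n,N}/\sqrt{v_n-v_N}$. Then $V\le V'+V''$, where $V'$ and $V''$ are computed from $(\eps_i')$ and $(\eps_i'')$. Theorem~\ref{theo.upper}(c) gives $\E(V')^4\le Cu^4$. Thus, for every event $A$,
\[
\E[V^2\one_A]\le Cu^2\PP(A)^{1/2}+2\E(V'')^2.
\]
It is enough to show that $\E(V'')^2\to0$ as $u\to\infty$, uniformly over the family.

In (a), Theorem~\ref{theo.upper}(b) gives $\E(V'')^2\le Cp\sup_i\E(\eps_i'')^2$, which tends to $0$ by (iv). In (b), put $s^2\doteq\E(\eps_1'')^2$, and suppose $s>0$, since otherwise $V''=0$. By Theorem~\ref{theo.upper}(a), for every $p$,
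\[
\E(V'')^2\le C\E\big[(\eps_1'')^2\log^2(\ee+|\eps_1''|)\big]+Cs^2\log^2(\ee+1/s).
\]
Under the stated moment condition, both terms tend to $0$ by dominated convergence. If the condition fails, then $\Psi_p(F)\uparrow\infty$ as $p\to\infty$. By Theorem~\ref{theo.iid}, the family is then not even bounded in $L^1$.
\end{proof}

For the convergence of moments we use the condition of Huber (1973),
\begin{equation}
\label{eq.lev}
h_n\doteq\max_{i\le n}\bm{x}_i^T\M_n^{-1}\bm{x}_i\to0.
\end{equation}
It follows from (i)--(iii). Indeed, by (iii) $h_n$ is at most a constant multiple of $\max_{i\le n}\|\mathbf{D}_n^{-1}\bm{x}_i\|^2$, and this tends to $0$ by (i) and (ii). Limit laws of the following type are known for broad classes of estimators (Hjort and Fenstad 1992). The point here is that the second moments also converge, with no higher moment of the errors.

\begin{theorem}
\label{theo.moments}
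Fix $\ba$ and a design satisfying \eqref{eq.lev}, and assume {\rm(iv)}. Let $\xi^*\doteq\sigma\max_{0\le t\le1}|B(t)|$, where $B$ is a standard Brownian motion. Then $\xi_n^*\to\xi^*$ in distribution, and
\[
\E(\xi_n^*)^r\to\E(\xi^*)^r\qquad\text{for }0<r\le2.
\]
If $\sup_i\E|\eps_i|^R<\infty$ for some $R>2$, the convergence holds for all $0<r<R$. In particular, with $G$ denoting Catalan's constant,
\begin{equation}
\label{eq.catalan}
\frac{\E\sup_{m\ge n}\zeta_m^2}{\Var(\zeta_n)}\to\int_0^\infty\frac u{\cosh u}\ud u=2G=1.8319\ldots
\end{equation}
\end{theorem}

\begin{proof}
The vector $\ba$ is a fixed linear combination of finitely many $\bm{x}_i$, so \eqref{eq.lev} implies $v_m\to0$. The Cauchy--Schwarz inequality gives $\kappa_{m,i}^2\le v_mh_m$. The Sherman--Morrison formula then gives $0\le v_{m-1}-v_m\le v_mh_m/(1-h_m)$ for large $m$. Hence $v_m/v_{m-1}\to1$.

Fix an integer $k\ge1$. For $1\le j\le k$, let $m_j$ be the first $m\ge n$ with $v_m\le jv_n/k$, and put $m_0=\infty$. Then $m_k=n$, and $v_{m_j}/v_n\to j/k$ as $n\to\infty$. By \eqref{eq.cov}, the covariances of the vector $(\zeta_{m_j}/\sqrt{v_n})_{1\le j\le k}$ tend to $\sigma^2\min\{j,l\}/k$. Its coefficients tend to zero uniformly, so (iv) yields the Lindeberg condition. The vector therefore converges in distribution to $(\sigma B(j/k))_{1\le j\le k}$.

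Put $\theta_j\doteq(v_{m_j}-v_{m_{j-1}})/v_n$, so that $\sum_j\theta_j=1$ and $\theta_j\to1/k$. For large $n$ put $U_j\doteq D_{m_j,m_{j-1}}^2/(\theta_jv_n)$. For every $a>0$,
\[
\E\Big(\xi_n^*-\max_{1\le j\le k}\frac{|\zeta_{m_j}|}{\sqrt{v_n}}\Big)^2\le\E\max_j\theta_jU_j\le a\max_j\theta_j+\max_j\E\big[U_j\one\{U_j>a\}\big].
\]
Let $n\to\infty$, then $k\to\infty$, and then $a\to\infty$. By Theorem~\ref{theo.UI}(a), the right side tends to $0$. Convergence in distribution follows from the continuity of $B$ and Billingsley (1995, Theorem~25.5).

The moments converge by Theorem~\ref{theo.UI}(a) when $r\le2$, and by the $L^R$ bound of Theorem~\ref{theo.upper}(c) when $r<R$. Finally, by scaling, $\max_{[0,1]}B^2$ has the law of $1/\tau$, where $\tau$ is the exit time of $B$ from $(-1,1)$. Integrating $\E\ee^{-\lambda\tau}=1/\cosh\sqrt{2\lambda}$ over $\lambda>0$ gives \eqref{eq.catalan}.
\end{proof}

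\section{Discussion}
\label{sec:disc}

We have determined, up to absolute constants, the best constant in Doob's inequality for the OLS estimators, as a function of the number of regressors and the error law. For each fixed regular design, the cost of monitoring the estimator indefinitely tends to the universal factor $2G$ as the initial sample size grows. This limit is not uniform in the design. At a finite sample size the worst cost has order $\Psi_p(F)$, which ranges from a constant to $p$, and a stopping rule can realize it. The reason is that an observation with a large error may have almost no weight when it is recorded, and acquire its weight only later.

Two questions remain. Our constants are not optimized, and we do not know whether $\mathcal{K}_{p,2}/p$ converges. Also, the construction of the least favourable design imposes no bound on the condition numbers of the matrices $\M_m$. It would be useful to know how much of the inflation survives under such a bound.

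\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abbasi-Yadkori Y, P\'al D, Szepesv\'ari C (2011) Improved algorithms for linear stochastic bandits. Adv Neural Inf Process Syst 24
\item Afendras G, Markatou M (2016) Uniform integrability of the OLS estimators, and the convergence of their moments. TEST 25:775--784. arXiv:1511.02962
\item Anderson TW, Taylor JB (1976) Strong consistency of least squares estimates in normal linear regression. Ann Stat 4:788--790
\item Bednorz W (2006) A note on the Menchov--Rademacher inequality. arXiv:math/0608023
\item Billingsley P (1995) Probability and measure, 3rd edn. Wiley, New York
\item Brown RL, Durbin J, Evans JM (1975) Techniques for testing the constancy of regression relationships over time. J R Stat Soc Ser B 37:149--192
\item Chen F, Qian J, Rakhlin A, Zhivotovskiy N (2026) Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628
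\item Chen GJ, Lai TL, Wei CZ (1981) Convergence systems and strong consistency of least squares estimates in regression models. J Multivar Anal 11:319--333
\item Chen J (2026) Hardy's inequalities with matrix weights. arXiv:2612.22148
\item Dewilde P, van der Veen AJ (1998) Time-varying systems and computations. Kluwer, Boston
\item Dzhaparidze K, Spreij P (1993) The strong law of large numbers for martingales with deterministic quadratic variation. Stoch Stoch Rep 42:53--65
\item Glover K (1984) All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. Int J Control 39:1115--1193
\item Hjort NL, Fenstad G (1992) On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. Ann Stat 20:469--489
\item Huber PJ (1973) Robust regression: asymptotics, conjectures and Monte Carlo. Ann Stat 1:799--821
\item Kashin BS, Saakyan AA (1989) Orthogonal series. American Mathematical Society, Providence
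\item Lai TL, Robbins H, Wei CZ (1979) Strong consistency of least squares estimates in multiple regression II. J Multivar Anal 9:343--361
\item M\'oricz F (1976) Moment inequalities and the strong laws of large numbers. Z Wahrsch Verw Gebiete 35:299--314
\item Ossiander M (1987) A central limit theorem under metric entropy with $L_2$ bracketing. Ann Probab 15:897--919
\end{list}

\end{document}
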